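# A short proof of strong convergence of a hybrid scheme for generalized equilibrium problems, variational inequalities and strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kangtunyakarn's strong convergence theorem for a hybrid scheme that combines two generalized equilibrium problems, two variational inequalities and finitely many strict pseudo-contractions with a common solution. The theorem assumes a monotonicity condition with two constants. If these are nonnegative and not both zero, the condition makes the inner step a strict contraction towards the solution, and convergence follows from the triangle inequality and a telescoping sum. The original statement does not specify the signs of the constants. We show that it is false when both are zero, and that it holds in that case too if the relaxation parameters satisfy $\liminf\alpha_n<1$.

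**Keywords:** strict pseudo-contraction, inverse-strongly monotone mapping, generalized equilibrium problem, variational inequality, $S$-mapping, shrinking projection method

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(V)$ is the fixed point set of a mapping $V$. We call $V:C\to C$ a *$\kappa$-strict pseudo-contraction*, where $0\le\kappa<1$, if

$$\|Vx-Vy\|^2\le\|x-y\|^2+\kappa\|(x-Vx)-(y-Vy)\|^2\qquad(x,y\in C). \tag{1.1}$$

We call $A:C\to H$ *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$ is written $VI(C,A)$.

Ceng, Ansari and Yao [1] studied the following problem in 2009. The data are a function $\varphi:C\to\mathbb R$, a map $T$ from $C$ to the nonempty closed bounded subsets of $H$, and a function $\Phi:H\times C\times C\to\mathbb R$ with $\Phi(w,u,v)=-\Phi(w,v,u)$. A point $p\in C$ belongs to the solution set $GEP(\Phi,\varphi,T)$ if, for some $w\in T(p)$,

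$$\Phi(w,p,v)+\varphi(v)-\varphi(p)\ge0\qquad(v\in C).$$

For $r>0$, $x\in C$ and $w\in T(x)$, the *resolvent point* $u=J_r(x,w)\in C$ is defined by

$$\Phi(w,u,v)+\varphi(v)-\varphi(u)+\frac1r\langle u-x,v-u\rangle\ge0\qquad(v\in C). \tag{1.2}$$

We always assume that these points exist and are unique. This is automatic under the hypotheses of Theorem 1.2 below (see Remark 3.5).

The convergence theorem of [1] uses the following condition, with $\sigma>0$. The triple $(\Phi,\varphi,T)$ *satisfies* (M) *on $\Theta\subset(0,\infty)$ with constant $\sigma$* if

$$\Phi(w,u,u')+\Phi(w',u',u)\le-\sigma\|u-u'\|^2 \tag{M}$$

whenever $u=J_r(x,w)$ and $u'=J_{r'}(x',w')$ with $r,r'\in\Theta$. In [1, 2] the resolvent point is written $T_r(x)$, and the arbitrary choice of $w\in T(x)$ is left implicit.

In 2012, Kangtunyakarn [2] combined this problem with the shrinking projection method of Takahashi, Takeuchi and Kubota [3].

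**Algorithm 1.1.** Take the following data:

- triples $(\Phi_1,\varphi_1,T)$ and $(\Phi_2,\varphi_2,D)$, with resolvents $J^1$ and $J^2$;
- $\alpha$- and $\beta$-inverse strongly monotone mappings $A$ and $B$, with $G_1=P_C(I-\lambda A)$ and $G_2=P_C(I-\eta B)$, where $0<\lambda<2\alpha$ and $0<\eta<2\beta$;
- $\kappa_j$-strict pseudo-contractions $T_1,\dots,T_N$ of $C$, with $\kappa=\max_j\kappa_j$;
- the $S$-mappings $S_n$ generated by the $T_j$ and weights $(a_{n,j},b_{n,j},c_{n,j})$ (Definition 2.1), where $b_{n,j}\ge\kappa$;
- numbers $\alpha_n,\delta_n\in[0,1]$ and $r_n,s_n\ge\rho>0$.

Starting from $x_1\in C_1=C$, choose $w_n^1\in T(x_n)$ and $w_n^2\in D(x_n)$, and put

$$\begin{cases}u_n=J^1_{r_n}(x_n,w_n^1),\qquad v_n=J^2_{s_n}(x_n,w_n^2),\\ z_n=\delta_nG_1u_n+(1-\delta_n)G_2v_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}$$

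The set of common solutions is

$$\mathbb F=\bigcap_{j=1}^NF(T_j)\cap GEP(\Phi_1,\varphi_1,T)\cap GEP(\Phi_2,\varphi_2,D)\cap F(G_1)\cap F(G_2).$$

The main theorem of [2] reads as follows. We have made explicit the assumption $\mathbb F\ne\emptyset$, which its conclusion presupposes, and the sign of the constants in (iv), which is discussed below.

**Theorem 1.2** ([2, Theorem 3.1]). *In Algorithm 1.1, let $\mathbb F\ne\emptyset$ and assume the following.*

- *$C$ is bounded, and each $\varphi_i$ is convex and lower semicontinuous.*
- *Each $\Phi_i(w,u,v)$ is upper semicontinuous in $(w,u)$, concave in $u$ and convex in $v$.*
- *$T$ and $D$ are Lipschitz for the Hausdorff metric $\mathcal H$. Also $\|w^1_n-w^1_{n+1}\|\le(1+\frac1n)\mathcal H(T(x_n),T(x_{n+1}))$, and likewise for $w_n^2$ and $D$.*
- *$\{r_n\}$ and $\{s_n\}$ lie in compact subintervals of $(0,2\alpha)$ and $(0,2\beta)$.*
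- *$\inf_na_{n,j}>\kappa$ for all $j$, $\inf_nc_{n,j}>\kappa$ for $j<N$, and $c_{n,N}\ge\kappa$. All weights other than $a_{n,N}$ are bounded away from $1$.*

*Assume also that*

*(i) $\delta_n\to\delta\in(0,1)$;*

*(ii) $\kappa\le\alpha_n<1$;*

*(iii) $\sum_n|a_{n+1,j}-a_{n,j}|<\infty$ and $\sum_n|c_{n+1,j}-c_{n,j}|<\infty$ for each $j$;*

*(iv) the two triples satisfy* (M) *on $\{r_n\}$ and on $\{s_n\}$, with constants $\lambda_1>0$ and $\lambda_2>0$.*

*Then $x_n\to P_{\mathbb F}x_1$ strongly, and the limit lies in $VI(C,A)\cap VI(C,B)$.*

The printed statement gives no sign for $\lambda_1,\lambda_2$. They are positive in [1], the source of the condition, and the proof in [2] takes them to be nonnegative. We settle every nonnegative case. Theorem 3.1 proves the assertion whenever they are not both zero, and so contains Theorem 1.2. When both are zero, the assertion is false (Example 3.2), but it holds if $\liminf\alpha_n<1$ (Theorem 3.3).

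The argument in [2], the only earlier one we know for this theorem, shows that each residual of the scheme tends to zero. It then passes to limits in $w_n^i$ and $S_n$ and applies the demiclosedness principle. Two of its steps are not justified as written: (3.34) of [2] infers geometric decay from $\|x_{n+1}-x_n\|\to0$, and the derivation of (3.13) of [2] divides by $1-\alpha_n$, which may tend to zero. The general convergence principles of Bauschke and Combettes [4] and Chancelier [5] likewise leave one to verify that cluster points are solutions.

Our proof of Theorem 3.1 does not examine cluster points or the individual residuals. The observation is that (iv) gives $\|y_n-p\|\le\theta_n\|x_n-p\|$ for $p\in\mathbb F$, with $\lim\theta_n<1$. The error $\|x_n-p\|$ is then eventually at most a constant times the step $\|x_{n+1}-x_n\|$, and the steps are square summable.

The ingredients are classical. Contractivity of the resolvent under strong monotonicity is familiar from Rockafellar [6]. Square summability of the steps is in [4, Theorem 3.5] and, for shrinking projections, in [5, Theorem 22]. Pang [7] combines a similar step estimate with an error bound to obtain rates for Haugazeau's method. Lemma 2.3 is the elementary part of the theory of $S$-mappings of Kangtunyakarn and Suantai [8]. In Theorem 3.3, the condition $\liminf\alpha_n<1$ and the plan of first obtaining a strong limit follow Kimura and Takahashi [9].

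## 2 Preliminaries

For a nonempty closed convex set $K$, a point $y\in K$ equals $P_Kx$ exactly when $\langle x-y,y-z\rangle\ge0$ for all $z\in K$. Consequently $F(P_C(I-\lambda A))=VI(C,A)$ for $\lambda>0$, and

$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2\qquad(z\in K). \tag{2.1}$$

The next three lemmas show that no part of the inner step increases the distance to a solution.

**Lemma 2.1.** *Let* (M) *hold on $\Theta$ with constant $\sigma\ge0$. Let $u=J_r(x,w)$ and $u'=J_{r'}(x',w')$ with $r,r'\in\Theta$. Then*

$$\sigma\|u-u'\|^2\le\Big\langle\frac{x-u}{r}-\frac{x'-u'}{r'},\,u-u'\Big\rangle. \tag{2.2}$$

*In particular, for $p\in GEP(\Phi,\varphi,T)$,*

$$\sigma r\|u-p\|^2\le\langle x-u,u-p\rangle\qquad\text{and}\qquad\|u-p\|\le\frac{\|x-p\|}{1+\sigma r}. \tag{2.3}$$

*Proof.* Add (1.2) for $u$ with $v=u'$ to (1.2) for $u'$ with $v=u$. The $\varphi$-terms cancel, and (M) gives (2.2). A solution $p$ equals $J_r(p,w')$ for some $w'\in T(p)$, so we may take $x'=u'=p$. This gives the first part of (2.3), that is, $(1+\sigma r)\|u-p\|^2\le\langle x-p,u-p\rangle$. The Cauchy–Schwarz inequality gives the second. ∎

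**Lemma 2.2.** *Let $A$ be $\alpha$-inverse strongly monotone, $0<\lambda<2\alpha$, $G=P_C(I-\lambda A)$ and $p\in F(G)$. Then*

$$\|Gx-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-Gx\|^2\qquad(x\in C).$$

*Proof.* Put $g=Gx$ and $d=Ax-Ap$. Adding $\langle x-\lambda Ax-g,g-p\rangle\ge0$ and $\lambda\langle Ap,g-p\rangle\ge0$ gives

$$\langle x-g,g-p\rangle\ge\lambda\langle d,g-p\rangle\ge\lambda\big(\alpha\|d\|^2-\|d\|\,\|x-g\|\big)\ge-\frac\lambda{4\alpha}\|x-g\|^2.$$

Now expand $\|(x-g)+(g-p)\|^2$. ∎

**Definition 2.1** ([8]). Given nonnegative weights with $a_j+b_j+c_j=1$, put $U_0=I$ and

$$U_j=a_jT_jU_{j-1}+b_jU_{j-1}+c_jI\qquad(1\le j\le N).$$

The *$S$-mapping* generated by these data is $S=U_N$.

**Lemma 2.3.** *Let the $T_j$ be $\kappa$-strict pseudo-contractions with a common fixed point $p$, and let all $b_j\ge\kappa$. Then $\|U_jx-p\|\le\|x-p\|$ for all $j$ and all $x\in C$.*

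*Proof.* Put $t=U_{j-1}x$. The identity for the squared norm of a convex combination gives

$$\|U_jx-p\|^2\le a_j\|T_jt-p\|^2+b_j\|t-p\|^2+c_j\|x-p\|^2-a_jb_j\|T_jt-t\|^2-a_jc_j\|T_jt-x\|^2.$$

By (1.1), $\|T_jt-p\|^2\le\|t-p\|^2+b_j\|T_jt-t\|^2$. Hence

$$\|U_jx-p\|^2\le(1-c_j)\|U_{j-1}x-p\|^2+c_j\|x-p\|^2-a_jc_j\|T_jU_{j-1}x-x\|^2, \tag{2.4}$$

and the claim follows by induction on $j$. ∎

## 3 Main results

The following theorem contains Theorem 1.2. It does not need (ii), (iii) or the five bulleted assumptions there, apart from their role in guaranteeing that the resolvent points exist.

**Theorem 3.1.** *In Algorithm 1.1, let $\mathbb F\ne\emptyset$ and $\delta_n\to\delta\in(0,1)$. Suppose that the two triples satisfy* (M) *on $\{r_n\}$ and on $\{s_n\}$ with constants $\lambda_1,\lambda_2\ge0$, not both zero. Then $\mathbb F$ is a single point $p$, and $x_n\to p=P_{\mathbb F}x_1\in VI(C,A)\cap VI(C,B)$ strongly.*

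*Proof.* Fix any $p\in\mathbb F$, and put

$$\theta_n=\frac{\delta_n}{1+\lambda_1\rho}+\frac{1-\delta_n}{1+\lambda_2\rho}.$$

Then $\theta_n\le1$ and $\lim\theta_n<1$. Lemmas 2.3, 2.2 and 2.1, in that order, give

$$\|y_n-p\|\le\|z_n-p\|\le\delta_n\|u_n-p\|+(1-\delta_n)\|v_n-p\|\le\theta_n\|x_n-p\|. \tag{3.1}$$

The inequality defining $C_{n+1}$ describes a closed half-space or all of $H$, and $p$ satisfies it by (3.1). By induction, each $C_n$ is closed, convex and contains $p$. So the iteration continues indefinitely, and $\|x_n-x_1\|\le\|p-x_1\|$.

Since $x_n=P_{C_n}x_1$ and $x_{n+1}\in C_n$, (2.1) gives

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2.$$

Summing, we get $\sum_n\|x_{n+1}-x_n\|^2\le\|p-x_1\|^2$. Since $x_{n+1}\in C_{n+1}$, it follows that

$$\|x_n-y_n\|\le\|x_n-x_{n+1}\|+\|x_{n+1}-y_n\|\le2\|x_n-x_{n+1}\|\to0. \tag{3.2}$$

By (3.1) and the triangle inequality,

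$$(1-\theta_n)\|x_n-p\|\le\|x_n-p\|-\|y_n-p\|\le\|x_n-y_n\|\to0.$$

Thus $x_n\to p$. As $p\in\mathbb F$ was arbitrary, $\mathbb F=\{p\}$. Finally, $p\in F(G_1)\cap F(G_2)=VI(C,A)\cap VI(C,B)$. ∎

This completes the proof of Theorem 1.2. The rest of the section concerns the case $\lambda_1=\lambda_2=0$ and the consistency of the hypotheses.

**Example 3.2.** Take $H=\mathbb R$, $C=[0,1]$, $\Phi_i=0$, $\varphi_i=0$, $T=D\equiv\{0\}$ and $A=B=0$, with $\alpha=\beta=1$. Let $N=1$, $T_1=0$ and $\kappa=0$, with weights $(1,0,0)$. Put

$$r_n=s_n=\lambda=\eta=\delta_n=\tfrac12,\qquad\alpha_n=1-2^{-n},\qquad x_1=1.$$

All hypotheses of Theorem 1.2 hold, except that $\lambda_1=\lambda_2=0$, and we have $\mathbb F=\{0\}$. Here $z_n=x_n$ and $y_n=\alpha_nx_n$. By induction, $C_n=[0,x_n]$ and $x_{n+1}=(1-2^{-n-1})x_n$. Therefore $x_n\ge1-\sum_{k\ge1}2^{-k-1}=\frac12$ for all $n$, and $x_n$ does not converge to $P_{\mathbb F}x_1=0$.

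In this example $\alpha_n\to1$. Excluding that behaviour restores the conclusion.

**Theorem 3.3.** *In Algorithm 1.1, let $\mathbb F\ne\emptyset$ and $\delta_n\to\delta\in(0,1)$, and let the two triples satisfy* (M) *on $\{r_n\}$ and on $\{s_n\}$ with constant $0$. Suppose that $\inf_na_{n,j}>0$ for all $j$, that $\inf_nc_{n,j}>0$ for $j<N$, and that $\liminf\alpha_n<1$. Then $x_n\to P_{\mathbb F}x_1\in VI(C,A)\cap VI(C,B)$ strongly.*

*Proof.* Fix $p\in\mathbb F$. The preceding proof up to (3.2) remains valid with $\theta_n=1$. In particular, $\|x_n-x_1\|$ is nondecreasing and bounded. For $m\ge n$, (2.1) gives

$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.$$

So $x_n$ converges to some $q\in C$, and $y_n\to q$ by (3.2). Since $\mathbb F\subset C_n$, (2.1) also gives $\|z-q\|^2\le\|z-x_1\|^2-\|q-x_1\|^2$ for all $z\in\mathbb F$. Hence, once we know that $q\in\mathbb F$, it is the unique point of $\mathbb F$ nearest to $x_1$.

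*The variational inequalities.* The first part of (2.3) yields $\|u_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2$, and likewise for $v_n$. Put $\gamma=\min\{1-\frac\lambda{2\alpha},1-\frac\eta{2\beta}\}>0$. By Lemmas 2.2 and 2.3 and convexity,

$$\begin{aligned}&\delta_n\big(\|x_n-u_n\|^2+\gamma\|u_n-G_1u_n\|^2\big)+(1-\delta_n)\big(\|x_n-v_n\|^2+\gamma\|v_n-G_2v_n\|^2\big)\\&\qquad\le\|x_n-p\|^2-\|y_n-p\|^2\to0.\end{aligned}$$

Thus $u_n$, $v_n$, $G_1u_n$, $G_2v_n$ and $z_n$ all tend to $q$. Inverse strongly monotone mappings are Lipschitz, so $G_1$ and $G_2$ are continuous, and $G_1q=G_2q=q$.

*The equilibrium problems.* Take any $w\in T(q)$ and put $u'=J^1_{r_1}(q,w)$. By (2.2),

$$0\le\Big\langle\frac{x_n-u_n}{r_n}-\frac{q-u'}{r_1},\,u_n-u'\Big\rangle\to-\frac{\|q-u'\|^2}{r_1}.$$

So $u'=q$, and (1.2) says that $q\in GEP(\Phi_1,\varphi_1,T)$. The same argument applies to the second triple.

*The fixed points.* Restrict $n$ to a subsequence on which $1-\alpha_n$ is bounded away from $0$. Then $S_nz_n-z_n=(y_n-z_n)/(1-\alpha_n)\to0$. Let $U_{n,j}$ be the mappings that define $S_n$, and put

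$$t_{n,j}=U_{n,j}z_n,\qquad e_{n,j}=\|z_n-p\|^2-\|t_{n,j}-p\|^2\ge0.$$

Since $1-c_{n,j}\ge a_{n,j}$, (2.4) gives

$$e_{n,j}\ge a_{n,j}\big(e_{n,j-1}+c_{n,j}\|T_jt_{n,j-1}-z_n\|^2\big).$$

We have $e_{n,N}\to0$, so downward induction gives $e_{n,j}\to0$ for all $j$. Hence $T_jt_{n,j-1}\to q$ for $j<N$. Starting from $t_{n,0}=z_n$, the recursion for $U_{n,j}$ now gives $t_{n,j}\to q$ for $j<N$. Moreover,

$$a_{n,N}(T_Nt_{n,N-1}-z_n)=(S_nz_n-z_n)-b_{n,N}(t_{n,N-1}-z_n)\to0.$$

So for every $j\le N$, both $t_{n,j-1}$ and $T_jt_{n,j-1}$ tend to $q$. Apply (1.1) to $T_j$ at $t_{n,j-1}$ and $q$, and pass to the limit. This gives $\|q-T_jq\|^2\le\kappa\|q-T_jq\|^2$, so $T_jq=q$. Therefore $q\in\mathbb F$. ∎

**Remark 3.4.** Condition (M) can hold with a positive constant. Let $C$ be the closed unit ball, $\Phi(w,u,v)=\langle w,v-u\rangle$, $\varphi=0$, $T(x)=\{x\}$ and $\Theta=\{\frac12\}$. Then $J_{1/2}(x,x)=x/2$, and (M) holds with $\sigma=2$.

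**Remark 3.5.** The statement of Theorem 1.2 presupposes that (1.2) is uniquely solvable, as shown in [1]. For completeness, here is a verification under its hypotheses. Put

$$g(u,v)=\Phi(w,u,v)+\varphi(v)-\varphi(u)+\frac1{2r}\big(\|v-x\|^2-\|u-x\|^2\big).$$

This function is skew-symmetric. It is concave and weakly upper semicontinuous in $u$, hence convex and weakly lower semicontinuous in $v$, and $C$ is convex and weakly compact. Under these conditions the minimax theorem [10] gives $\max_u\min_vg=\min_v\max_ug$. This value is nonnegative because $g(v,v)=0$, so some $u$ satisfies $g(u,\cdot)\ge0$. Evaluate at $u+t(v-u)$, use convexity, divide by $t$ and let $t\downarrow0$ to obtain (1.2). For uniqueness, adding the inequalities for two solutions $u,u'$ gives $\|u-u'\|^2\le0$.

## 4 Application

The same proof handles any finite number of equilibrium problems and variational inequalities. This case is stated without proof in [2, Theorem 4.2].

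**Algorithm 4.1.** For $1\le i\le m$, take a triple $(\Phi_i,\varphi_i,T^i)$ with resolvent $J^i$ and a $\beta_i$-inverse strongly monotone mapping $A_i$. Put $G_i=P_C(I-\eta_iA_i)$, where $0<\eta_i<2\beta_i$. In Algorithm 1.1, replace the definitions of $u_n$, $v_n$ and $z_n$ by

$$u_n^i=J^i_{r_n^i}(x_n,w_n^i),\qquad z_n=\sum_{i=1}^m\delta_n^iG_iu_n^i,$$

where $w_n^i\in T^i(x_n)$, $r_n^i\ge\rho>0$, $\delta_n^i\ge0$ and $\sum_i\delta_n^i=1$.

**Theorem 4.2.** *In Algorithm 4.1, suppose that*

$$\mathbb F=\bigcap_{j=1}^NF(T_j)\cap\bigcap_{i=1}^m\big(GEP(\Phi_i,\varphi_i,T^i)\cap F(G_i)\big)\ne\emptyset$$

*and that $\delta_n^i\to\delta^i>0$ for each $i$. Let the $i$-th triple satisfy* (M) *on $\{r_n^i\}$ with constant $\lambda_i\ge0$, where the $\lambda_i$ are not all zero. Then $\mathbb F$ is a single point $p$, and $x_n\to p\in\bigcap_iVI(C,A_i)$ strongly.*

*Proof.* For $p\in\mathbb F$, Lemmas 2.1–2.3 give $\|y_n-p\|\le\theta_n\|x_n-p\|$ with $\theta_n=\sum_i\delta_n^i/(1+\lambda_i\rho)$. Again $\theta_n\le1$ and $\lim\theta_n<1$, so the proof of Theorem 3.1 after (3.1) applies unchanged. ∎
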